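# Near-Optimal Trajectory Likelihood Estimation in Constant-Depth Masked Diffusion Transformers via Order Information

Claude

*Autonomous unpublished manuscript*

## Abstract

Policy gradient methods for masked diffusion language models need the likelihood of a sampling trajectory. The d2 framework computes it in one pass when attention obeys two restrictions, and approximates it with several passes otherwise. We determine, up to polylogarithmic factors, how accurately it can be estimated for bidirectional transformers of fixed depth $D\ge3$ whose width, activations and Lipschitz constants are polylogarithmic in the length $L$. An estimator may make $NL$ black-box evaluations of the network's per-token blocks, which is the cost of about $N$ passes.

The answer depends on the *order information* $I$, the KL divergence of the unmasking order, given the tokens, from a uniformly random order. For trajectories of $T\gg N$ steps, the minimax root-mean-square error is $L/\sqrt N$ when $N\ll I$ and drops to $\sqrt L/N^{3/2}$ when $N\gg 1+I$. Constant error therefore costs $\min\{T,\ I+L^{1/3}\}$ passes. The lower bounds need no complexity assumption and cover every way of packing or caching block evaluations. For left-to-right decoding they show that $\Omega(T)$ passes are necessary in the worst case, even if one of d2's two restrictions is kept.

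## 1 Introduction

Masked diffusion language models (DLMs) generate text by unmasking tokens over $T$ steps (Sahoo et al., 2024; Nie et al., 2025). Reinforcement learning for these models uses the likelihood of the resulting trajectory, and replaying a trajectory takes $T$ forward passes. Wang et al. (2025) give two cheaper estimators. d2-AnyOrder is exact and uses one pass over $2L$ tokens, but it requires a restricted attention pattern. d2-StepMerge applies to any masked DLM, but it is biased.

This leaves open whether a better packing or a better cache could give bidirectional models the accuracy of the first estimator at the cost of the second. Counting whole forward passes cannot settle the question, because d2-AnyOrder does not run the network on an ordinary masked sequence. We therefore count evaluations of the network's per-token blocks, and allow the estimator to evaluate them at any inputs it likes.

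In this model the error has a threshold (Table 1). While the budget is below the information in the unmasking order, nothing does substantially better than scoring a few random steps. Just above that budget, the optimal error falls by a factor of about $N\sqrt L$.

**Table 1.** Minimax error with $NL$ block evaluations, for fixed depth $D\ge3$ and polylogarithmic scale. Errors and the relation $\ll$ hide polylogarithmic factors.

| Budget | Error | Attained by |
|---|---|---|
| $N\ll\min\{I,T\}$ | $L/\sqrt N$ | scoring random steps |
| $1+I\ll N\ll T$ | $\sqrt L/N^{3/2}$ | Algorithm 1 |
| $N\ge(D+1)T$ | $0$ | full replay |

Our contributions, all in this model, are as follows. (1) We prove lower bounds that match Table 1, and show that neither attention restriction of d2-AnyOrder suffices alone. (2) We give an estimator that attains the middle row. When $I=0$, its worst-case error is smaller by a factor of about $\sqrt L$ than that of any estimator built from whole passes. (3) We prove the stability result behind this estimator: each token's hidden state makes only about $m+I$ moves of size $1/m$ during the entire trajectory.

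## 2 Background

Throughout, $L\ge4$ and $T\le L$ are powers of two, $\|\cdot\|$ is the maximum norm, and $\log$ is the natural logarithm. We omit the prompt.

### 2.1 Masked Diffusion Trajectories

A trajectory is a completion $x\in V^L$ together with a permutation $\sigma$ of $[L]$. Let $S_n=\{\sigma(1),\dots,\sigma(n)\}$, and let $x_S$ denote $x$ with the positions outside $S$ masked. Positions in $S$ are called *clean*.

Step $t\in\{0,\dots,T-1\}$ starts from $S_{tL/T}$ and unmasks the next $L/T$ positions. Write $S(i)$ for the clean set at the start of the step that unmasks $i$. The trajectory log-likelihood is

$$\mathcal L=\sum_{i=1}^L\log\pi_i(x_i\mid x_{S(i)}).$$

As in Wang et al. (2025), this scores the tokens and not the choice of positions. The conditionals $\pi_i$ need not come from a joint distribution, and the trajectory need not be sampled from $\pi$.

### 2.2 Transformers and Block Evaluations

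A network has depth $D$ and a *scale* $K\ge\max\{2,\log L\}$. The state $h_i^0$ is the output of an embedding block $F_i^0$ applied to the token or mask at position $i$.

Layer $\ell$ has at most $K$ attention heads. Each head reads fixed groups of coordinates $q_i,k_i,v_i$ from $h_i^{\ell-1}$ and computes

$$s_{ij}=\langle q_i,k_j\rangle,\qquad A_{ij}=\frac{e^{s_{ij}}}{\sum_{j'}e^{s_{ij'}}},\qquad o_i=\sum_jA_{ij}v_j .$$

Let $u_i^\ell$ be the concatenation of $h_i^{\ell-1}$ and the outputs $o_i$ of all heads. Then

$$h_i^\ell=F_i^\ell(u_i^\ell).$$

The *block* $F_i^\ell$ contains the MLP, the residual connection, normalization, positional encodings and the next layer's projections. We assume that states have dimension at most $K$ and entries in $[-K,K]$, and that $F_i^\ell$ is $K$-Lipschitz on all real inputs for $\ell\ge1$. No smoothness is assumed.

The last block outputs the log-probabilities of all tokens and is exempt from the dimension bound. Only its coordinate $x_i$ matters here, so we treat $h_i^D$ as that scalar. The notation $K^{O(1)}$ hides exponents that depend only on $D$.

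An estimator knows the trajectory and the layout of the heads. It learns about the blocks only by evaluating them, adaptively and at arbitrary inputs. A pass over a packed sequence of $n$ tokens, with any attention mask, costs $(D+1)n$ evaluations. Up to the factor $D+1$, this is the accounting of Wang et al. (2025), who charge a fixed number of FLOPs per token processed.

### 2.3 The d2 Estimators

d2-AnyOrder requires two restrictions on attention.

- **Independent Masks:** a mask sees only the clean tokens and itself.
- **Order Causality:** a clean token sees only the tokens decoded before it and itself.

With both in force, $\mathcal L$ is computed exactly with $2(D+1)L$ evaluations. d2-StepMerge instead cuts time into segments and scores each segment with one whole pass. Unless stated otherwise, our networks obey neither restriction.

## 3 Method

### 3.1 Order Information

**Definition 3.1.** The *order information* of a law on trajectories is

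$$I=\mathbb E_x\,D_{\rm KL}\big(\mathrm{law}(\sigma\mid x)\,\big\|\,U\big),$$

where $U$ is the uniform law on permutations.

If $\sigma$ is uniform, $I$ is the mutual information between the order and the completion. It vanishes when a given completion is re-masked in random order, as in the any-order training objective. It also vanishes for random-order rollouts, one token per step, from a denoiser whose conditionals share one joint distribution. For left-to-right decoding, $I=\log L!$.

Order information controls how often hidden states move.

**Lemma 3.2 (Stability).** *For every network, position $i$, layer $1\le\ell\le D$ and integer $1\le m\le L$,*

$$\mathbb E\sum_{n=0}^{L-1}\min\Big\{1,\ m\,\big\|u_i^\ell(S_{n+1})-u_i^\ell(S_n)\big\|\Big\}\le K^{O(1)}(m+I).$$

*For $\ell=1$, the sum is at most $K^{O(1)}m$ on every trajectory.*

The proof is in Appendix A.2. Attention scores may be as large as $K^3$, so a single new token can take over an attention row, and Lipschitz estimates alone do not give the lemma. The additive form $m+I$ is what removes $I$ from the error above the threshold.

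### 3.2 Estimating the Trajectory Likelihood

The estimator has a resolution parameter $m$ and two parts. A deterministic cache tracks every state to within $K^{O(1)}/m$. A randomized correction then removes almost all of the cache's bias.

#### 3.2.1 Drift Cache

Set $\Lambda=12K^4$ and $\delta_\ell=(8\Lambda)^\ell/m$. For each position $i$ and layer $1\le\ell<D$, store the input $\tilde u_i^\ell$ at which the block was last evaluated, and its output $\tilde h_i^\ell$. Embeddings are kept exact, so $\tilde h^0=h^0$.

At each step, attention applied to the cached states $\tilde h^{\ell-1}$ proposes a new input $\bar u_i^\ell$. The block is evaluated again only if this input has drifted by more than $\delta_\ell$.

#### 3.2.2 Randomized Correction

Suppose we can draw independent noisy estimates of a vector $z$ and want to estimate $\phi(z)$ for a Lipschitz map $\phi$. Let $\bar Y_r$ and $\bar Y'_r$ be averages of $2^r$ draws, and let $\xi_r\sim\mathrm{Bernoulli}(2^{-r})$, all independent. With $R=6\log_2L$, return

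$$Z=\phi(\bar Y_0)+\sum_{r=1}^{R}2^r\xi_r\big(\phi(\bar Y_r)-\phi(\bar Y'_{r-1})\big).\tag{1}$$

The $r$-th term is computed only when $\xi_r=1$. This is randomized multilevel Monte Carlo (Rhee & Glynn, 2015).

To estimate a head's output, we sample a key position from the *cached* attention row and estimate the difference between its true and cached contributions. Alternating this step with (1) gives a recursive procedure $\mathrm{Draw}(\ell,i)$ for $h_i^\ell$, specified in Appendix A.3.

> **Algorithm 1: Corrected Cache**
>
> For $t=0,\dots,T-1$:
> 1. Update the embeddings.
> 2. For $\ell=1,\dots,D-1$, compute $\bar u^\ell$ from $\tilde h^{\ell-1}$. For each $i$ with $t=0$ or $\|\bar u_i^\ell-\tilde u_i^\ell\|>\delta_\ell$, set $\tilde u_i^\ell\leftarrow\bar u_i^\ell$ and $\tilde h_i^\ell\leftarrow F_i^\ell(\tilde u_i^\ell)$.
> 3. For each $i$ unmasked at step $t$, let $\hat y_i$ be the average of $m$ calls to $\mathrm{Draw}(D,i)$.
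>
> Return $\sum_i\hat y_i$.

**What depends on the order?** Only the cost does. The accuracy guarantee holds on every trajectory, and the algorithm does not need to know $I$.

## 4 Theoretical Analysis

Let $\mathcal E(N)$ be the minimax root-mean-square (RMS) error in estimating $\mathcal L$. The maximum is over networks of depth $D$ and scale $K$, and over trajectory laws with order information at most $I$. The minimum is over estimators that make at most $NL$ evaluations in expectation.

**Theorem 4.1 (Upper bound).** *Fix $D\ge2$, and let $4K^3(8\Lambda)^{D-1}\le m\le L$.*

1. *On every trajectory, Algorithm 1 estimates each token's log-probability with RMS error $K^{O(1)}m^{-3/2}$, and $\mathcal L$ with RMS error $K^{O(1)}\sqrt L\,m^{-3/2}$.*
2. *It makes at most $K^{O(1)}L(m+I)$ evaluations in expectation. For $D=2$ it makes at most $K^{O(1)}Lm$, whatever the order.*

In the next two theorems, $c$ and $C_0$ are positive absolute constants, and $K\ge C_0\log L$.

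**Theorem 4.2 (Lower bound for every order).** *If $D\ge2$ and $1\le N\le T/512$, then $\mathcal E(N)\ge c\sqrt L/N^{3/2}$, even for $I=0$.*

**Theorem 4.3 (Lower bound below the threshold).** *If $D\ge3$ and $1\le N\le\frac1{512}\min\{T,\ I/\log L\}$, then $\mathcal E(N)\ge cL/\sqrt N$.*

*The same error bound holds for the left-to-right order whenever $1\le N\le T/512$. Both statements remain true for networks that obey Independent Masks alone, and for networks that obey Order Causality alone.*

Together these give Table 1.

**Corollary 4.4 (Cost of a trajectory likelihood).** *Fix $D\ge3$ and let $C_0\log L\le K\le\operatorname{polylog}L$. Up to polylogarithmic factors, $\mathcal E(N)$ is as in Table 1. For $0<\varepsilon<c\sqrt L$, the least budget $N\ge1$ that achieves error $\varepsilon$ is*

$$\tilde\Theta\Big(\min\big\{T,\ I+(L/\varepsilon^2)^{1/3}\big\}\Big).$$

*Proof.* Full replay is exact at $N=(D+1)T$. Each step contributes at most $KL/T$ in absolute value, so scoring $\lfloor N/(D+1)\rfloor$ independent uniform steps and rescaling gives error $O(KL/\sqrt N)$. If $N<D+1$, the output $0$ achieves this bound. For the middle row, take $m=N/K^{O(1)}$ in Theorem 4.1. The lower bounds are Theorems 4.2 and 4.3.

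For the last claim, suppose that $N\le T/512$ achieves error $\varepsilon$. Theorem 4.2 gives $N=\Omega((L/\varepsilon^2)^{1/3})$. Since $cL/\sqrt N\ge c\sqrt L>\varepsilon$, Theorem 4.3 gives $N>I/(512\log L)$. Theorem 4.1 and full replay give the matching upper bound. ∎

In particular, a packing that is exact for all bidirectional networks of fixed depth $D\ge2$ needs $\Omega(LT)$ tokens, compared with $2L$ for d2-AnyOrder. Depth three is also the first depth at which order information matters. Theorem 4.1 covers depth two, and at depth one $O(L)$ evaluations are exact.

## 5 Hard Instances

Both constructions use $V=\{0,1\}$ and $x=0^L$. The last block receives a number $y$, clips it to $[-1/8,1/8]$, and sets

$$\log\pi_i(0\mid\cdot)=-\tfrac12+y.\tag{2}$$

Both log-probabilities are then bounded and $O(1)$-Lipschitz in $y$. Token $0$ always has probability above $1/2$, so $x$ is the network's own greedy output. Greater depths are reached by adding layers that copy the state.

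In each proof we draw the network at random, independently of the trajectory. The mean squared error of any estimator is at least the expected variance of $\mathcal L$ given the trajectory, the estimator's coins and its observations. Some fixed network does at least as badly as this average.

### 5.1 Proof of Theorem 4.2

**Construction.** Take $\sigma$ uniform, so that $I=0$. Let $m$ be the power of two with $4N\le m<8N$. Define tents with disjoint interiors,

$$b_r(\tau)=\Big(\frac1{2m}-\Big|\tau-\frac{r-1/2}{m}\Big|\Big)_+,\qquad r\in[m].$$

Draw independent uniform signs $\xi_{ir}$ for $i\in[L]$ and $r\in[m]$.

Layer 1 has zero scores and averages the indicator of being clean, which gives $\tau=|S|/L$. Its block at position $i$ outputs $\sum_r\xi_{ir}b_r(\tau)$. This function is $1$-Lipschitz and bounded by $1/8$. Layer 2 averages these outputs over all positions to obtain $y$.

**Analysis.** Step $t$ has $\tau=t/T$. Since $2m$ divides $T$, the breakpoints of each tent lie on this grid, so $\frac1T\sum_tb_r(t/T)=\int b_r=1/(4m^2)$. Therefore

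$$\mathcal L=-\frac L2+\frac1{4m^2}\sum_{i,r}\xi_{ir}.$$

An evaluation at any input reveals at most one sign, and the unrevealed signs remain independent and uniform. The expected conditional variance is thus at least

$$\frac{Lm-LN}{16m^4}\ge\frac{3L}{64m^3}=\Omega(L/N^3).\qquad∎$$

**Remark 5.1 (Whole passes lose a factor $\sqrt L$).** In the same construction, use a single sign $\xi_r$ for all positions. A whole pass on a masked sequence has one value of $\tau$ and so reveals at most one sign. Hence any estimator built from $N$ whole passes has worst-case error $\Omega(L/N^{3/2})$, for $1\le N\le T/512$ and even when $I=0$. This includes d2-StepMerge and estimators that sample random steps or random masks.

### 5.2 Proof of Theorem 4.3

A few positions with fixed ranks in the order act as a clock. Each tick of the clock poses a new search problem over all $L$ positions.

**The order.** Let $J$ be the power of two with $32N\le J<64N$, so that $8J\le T$. Divide the steps into $4J$ equal epochs. For $r\in[J+1]$, call position

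$$n_r=(J+r-1)\frac{L}{4J}$$

*clock $r$*. The argument works for any $\sigma$ with $\sigma(n_r)=n_r$ for all $r$.

The left-to-right order is one such $\sigma$. The uniform law on all such $\sigma$ conditions $U$ on an event of probability at least $L^{-(J+1)}$. Its order information is therefore at most $(J+1)\log L\le I$.

For $r\in[J]$, every step of epoch $J+r$ starts with clocks $1,\dots,r$ clean and the other clocks masked.

**Live positions.** With full attention, or with Independent Masks alone, call the clean positions *live*. With Order Causality alone, call the masked positions *live*. In every case, live positions see each other and masks see all live positions. Also, at least $L/4$ positions are live throughout epochs $J+1,\dots,2J$.

**A matching head.** Suppose position $i$ holds $a_i\in\{\pm1\}^b$, and each position $j$ holds $c_j\in\{\pm1\}^b\cup\{0\}$. Use query $\log(4Lb)\,a_i$, and use $c_j$ as both key and value. Then $\langle a_i,o_i\rangle$ is a weighted average of the integers $\langle a_i,c_j\rangle\in[-b,b]$.

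If $i$ sees no $j$ with $c_j=a_i$, this average is at most $b-1$. Otherwise the nonmatching positions have total weight at most $1/(4b)$, and the average is at least $b-1/2$. An $O(b)$-Lipschitz map therefore recovers exactly whether $i$ sees a match. With $b=1$, the head computes an OR of bits. Positions that are not live always take $c_j=0$.

**The network.** Independently for each $r\in[J]$, choose a *needle* $i_r$. It is absent with probability $1/2$, and otherwise uniform in $[L]$. Numbers are encoded with $\log_2L$ bits.

1. In layer 1, clock $r$ tests for a live clock numbered $r+1$ if clean positions are live, or numbered $r-1$ if masks are live. A live clock that finds none is the *leader*. During epoch $J+r$, the leader is clock $r$ in the first case and clock $r+1$ in the second. That clock holds the binary expansion of $r$. The one remaining clock holds zero.

2. In layer 2, one OR head per bit broadcasts the leader's number. Each live position obtains a bit vector $\beta$, equal to $\mathrm{bin}(r)$ in epoch $J+r$ for $r\in[J]$ and to zero in all other epochs. The block at position $i$ outputs the minimum of its live indicator and
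$$\sum_{r:\ i_r=i}\big(1-2\|\beta-\mathrm{bin}(r)\|\big)_+ .$$

3. In layer 3, each mask computes the OR of these outputs. It sets $y=1/8$ in (2) if the OR is one, and $y=0$ otherwise.

The width, number of heads, entries and Lipschitz constants are all $O(\log L)$. Only the blocks of layer 2 depend on the needles. Their bumps have disjoint interiors, so one evaluation answers at most one question of the form "is $i_r=i$?".

**Analysis.** Let $Y_r$ be the fraction of steps in epoch $J+r$ that start with $i_r$ live, with $Y_r=0$ if the needle is absent. Then

$$\mathcal L=-\frac L2+\frac{L}{32J}\sum_{r=1}^JY_r.$$

Each answer constrains only one needle, so the needles remain independent given all observations.

Call $r$ *open* if at most $L/8$ positions have been tested for it and its needle has not been found. For an open $r$, the conditional probability that $Y_r=0$ is at least $1/2$. At least $L/8$ untested positions are live throughout its epoch, so the conditional probability that $Y_r=1$ is at least $1/16$. Its conditional variance is therefore at least $1/32$.

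In expectation, $J/2$ needles are absent, and at most $8N$ indices receive more than $L/8$ tests. So at least $J/2-8N\ge J/4$ indices are open in expectation. The mean squared error is at least

$$\Big(\frac L{32J}\Big)^2\cdot\frac J4\cdot\frac1{32}=\Omega(L^2/N).\qquad∎$$

**Remark 5.2 (Confidence decoding).** All masks receive the same prediction in this network. The left-to-right trajectory is thus exactly what greedy top-confidence decoding produces when ties are broken to the left.

**Remark 5.3 (Tokens can carry the information).** A uniform order does not help if the tokens record it. Let $\sigma$ be uniform, and let $x$ hold a new token $r$ at position $\sigma(n_r)$ and token $0$ elsewhere. The order information is again at most $(J+1)\log L$.

With clean positions live, each clock can read its number from its token. Give each new token the fixed probability $1/(10(J+1))$, and give token $1$ the remaining mass. At least half the tokens of each epoch are scored as before, so the same proof applies.

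## 6 Related Work, Discussion, and Conclusion

**Likelihoods for DLMs.** The closest work is Wang et al. (2025), whose one-pass estimator is designed for any-order models such as those of Sahoo et al. (2025). AGRPO (Zhan, 2025) samples steps at random, and Theorem 4.3 shows that this is near-optimal for estimating $\mathcal L$ below the threshold. Raajesh et al. (2026) extend StepMerge and its error analysis to position selection. Turok et al. (2026) compute exact likelihoods by replaying deterministic unmasking rules. Chen and Wang (2026) prove whole-pass lower bounds for sampling. We know of no earlier lower bound for trajectory likelihoods that permits packing or caching.

**Caching and hardness.** Refreshing states when they drift is an established technique for DLM inference (Liu et al., 2025; Sun et al., 2026; He et al., 2026). The latter two works bound the error in terms of the drift. Lemma 3.2 bounds how often a refresh is needed. Saha et al. (2026) prove direct-sum theorems across heads and layers. Their small-width result assumes 3-OV or SETH, the latter of which has since been reported false (OpenAI, 2026). Our bounds are information-theoretic.

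**Borrowed techniques.** The simulation of hard attention by constant-depth circuits follows Hao et al. (2022), and we reach hard attention through the Gumbel-max trick. Boppana (1997) bounded the average sensitivity of such circuits. We use the stronger tail bounds of Håstad (2014), in the form given by Rossman (2019) and Harsha et al. (2023). Syed and Wang (2023) apply randomized multilevel estimators to repeatedly nested expectations. Random tents, and the exponent $3/2$ for Lipschitz integration, go back to Bakhvalov (1959).

**Limitations and future work.** The factors $K^{O(1)}$ grow quickly with depth, so Algorithm 1 establishes a rate and is not a practical proposal. Our bounds leave a polylogarithmic window around the threshold. The lower bounds are worst-case over networks and over laws with a given $I$. Their blocks store lookup tables, and they do not constrain algorithms that read the weights directly. We treat likelihoods and not their gradients. Estimating $I$ for trained models would show on which side of the threshold practice lies.

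**Conclusion.** For constant-depth bidirectional transformers of polylogarithmic scale with black-box blocks, a trajectory likelihood of constant accuracy costs $\tilde\Theta(\min\{T,\ I+L^{1/3}\})$ passes. Uninformative orders allow a large improvement over whole-pass estimators. For left-to-right decoding, replay is optimal in the worst case, and keeping just one of d2's two attention restrictions does not change this.

## A Theoretical Results

### A.1 Perturbing One Layer

**Lemma A.1.** *Let $h,h'$ be two arrays of states, and put $\Delta_j=\|h_j-h'_j\|$. Let $A,A'$ be the attention weights and $u,u'$ the block inputs that they produce. Then*

$$\|u_i-u'_i\|\le4K^3\Big(\Delta_i+\max_{\rm heads}\sum_j(A_{ij}+A'_{ij})\Delta_j\Big).\tag{3}$$

*In particular, $\|u_i-u_i'\|\le12K^3\max_j\Delta_j$, and a full layer is $\Lambda$-Lipschitz.*

*Proof.* Fix a head. The scores satisfy

$$|s_{ij}-s'_{ij}|\le K^2(\Delta_i+\Delta_j).\tag{4}$$

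If the primed row has the larger softmax normalizer, then

$$A'_{ij}-A_{ij}\le A'_{ij}\big(1-e^{s_{ij}-s'_{ij}}\big)\le A'_{ij}|s_{ij}-s'_{ij}|.$$

The other case is symmetric. Both rows sum to one, so

$$\sum_j|A_{ij}-A'_{ij}|\le2\sum_j(A_{ij}+A'_{ij})|s_{ij}-s'_{ij}|.$$

Combine this and (4) with $\|o_i-o'_i\|\le K\sum_j|A_{ij}-A'_{ij}|+\sum_jA_{ij}\Delta_j$. ∎

### A.2 Proof of Lemma 3.2

The argument has three parts.

1. **Circuits.** A function whose level sets have small constant-depth circuits rarely changes along an uninformative order.
2. **Surrogate.** A hard-attention network approximates the true one well enough to reproduce its attention weights within constant factors.
3. **Probes.** Extra hard-attention pointers convert small movements of the true network into changes of such a function.

#### A.2.1 Circuits Along an Order

We use the following published result (Håstad, 2014; Rossman, 2019). It also follows from Theorem 1.1 of Harsha et al. (2023) by unfolding the circuit into a formula.

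**Criticality bound.** *Let a Boolean function $g$ have an unbounded fan-in AND/OR/NOT circuit of fixed depth $d$ and size at most $W$, counting inputs. There is $\lambda=O_d(\log W)^d$, with $\lambda\ge1$, for which the following holds for all $p\in[0,1]$ and integers $r\ge0$. Leave each variable free with probability $p$ and set it uniformly otherwise, independently. Then the restricted function has decision-tree depth at least $r$ with probability at most $(p\lambda)^r$.*

We identify subsets of $[L]$ with points of $\{0,1\}^L$.

**Lemma A.2.** *Let $f:\{0,1\}^L\to\mathcal Y$, and suppose that the indicator of each level set of $f$ has such a circuit. Let $\sigma$ have law $\nu$, and put $\kappa=D_{\rm KL}(\nu\|U)$. Then*

$$\mathbb E_\nu\,\#\{n:f(S_n)\ne f(S_{n+1})\}=O\big(\lambda\log L\,(\log|\mathcal Y|+\kappa+\log L)\big).$$

*Proof.* Let $s(f,z)$ be the number of coordinates whose flip changes $f(z)$, and set $p=1/(4\lambda)$.

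Let $g$ be the indicator of a level set. Draw $z$ uniformly, free each coordinate with probability $p$, and fix the others according to $z$. The number $X$ of free coordinates that are sensitive for $g$ at $z$ is at most the decision-tree depth of the restriction. Hence

$$\mathbb E_z(1+p)^{s(g,z)}=\mathbb E\,2^X\le\sum_{r\ge0}2^r4^{-r}=2.$$

We have $s(f,z)=s(g,z)$ when $g$ indicates the level set containing $z$. Summing over level sets gives

$$\mathbb E_z(1+p)^{s(f,z)}\le2|\mathcal Y|.\tag{5}$$

The same bound holds on every subcube, since fixing inputs does not enlarge a circuit.

Let $\alpha(S)$ be the fraction of $j\notin S$ with $f(S\cup\{j\})\ne f(S)$. For $1\le n\le L/2$, choose a uniform set $Q$ of size $2n$ and a uniform subset $S\subseteq Q$. The event $|S|=n$ has probability at least $1/(L+1)$.

Conditioned on this event, $S$ is a uniform $n$-set. Given $S$, the set $Q\setminus S$ contains $n\alpha(S)$ sensitive coordinates on average. Apply (5) on the subcube of subsets of $Q$, and then use Jensen's inequality and $1+p\ge e^{p/2}$. This gives

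$$\mathbb E_U\exp\Big(\frac{n\,\alpha(S_n)}{8\lambda}\Big)\le2(L+1)|\mathcal Y|.$$

The entropy inequality $\mathbb E_\nu G\le D_{\rm KL}(\nu\|U)+\log\mathbb E_Ue^G$, valid for any function $G$, now yields

$$\mathbb E_\nu\,\alpha(S_n)\le\frac{8\lambda}{n}\Big(\kappa+\log\big(2(L+1)|\mathcal Y|\big)\Big).\tag{6}$$

Under $\nu$ the next position need not be uniform. Given $\sigma(1),\dots,\sigma(n)$, let $\kappa_n$ be the divergence of the law of $\sigma(n+1)$ from the uniform law on the remaining positions. Apply the entropy inequality to the indicator that $f$ changes. The conditional probability of a change is at most

$$\kappa_n+\log\big(1+(e-1)\alpha(S_n)\big)\le\kappa_n+2\alpha(S_n).$$

The chain rule gives $\sum_n\mathbb E\kappa_n=\kappa$. Summing (6) and counting $n=0$ separately bounds the changes with $n<L/2$. For the other half, reverse the order and negate the inputs. This preserves $\kappa$ and the circuit bounds. ∎

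#### A.2.2 A Hard-Attention Surrogate

Fix $x$. All noise introduced below is independent of the trajectory and is shared across clean sets $S$.

Give each head $M$ independent arrays $(\gamma_{ij})$ of independent standard Gumbel variables. Define surrogate states $\hat h$ using the original embeddings and blocks, but change each head as follows. Each array selects a *pointer*

$$\arg\max_j\,(\hat s_{ij}+\gamma_{ij}),$$

with ties broken by position, where $\hat s$ denotes the scores of the surrogate states. The head outputs the average of the $M$ selected values.

Fix $S$. Given the noise of earlier layers, these pointers are independent samples from the softmax $\hat A_{i\cdot}$ of the surrogate scores. Put $\eta=1/(2DK^3\Lambda^D)$. By Hoeffding's inequality and a union bound, some $M=K^{O(1)}$ makes every coordinate of every average $\eta$-close to its conditional mean, except with probability $L^{-3}$.

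On that event, Lemma A.1 shows that the largest state error $e_\ell$ in layer $\ell$ satisfies $e_\ell\le\Lambda e_{\ell-1}+K\eta$. Hence $e_\ell\le1/(2K^2)$ for all $\ell<D$. By (4), all scores are within $1$ of the true ones, so

$$A_{ij}\le e^2\hat A_{ij}\quad\text{in every head and layer.}\tag{7}$$

Call the noise *good* if (7) holds for all of $S_0,\dots,S_L$. Bad noise has probability at most $(L+1)L^{-3}$, and so contributes at most $1$ to the expectation in Lemma 3.2.

#### A.2.3 Probes and Labels

A *probe* is one additional Gumbel array for each head. It selects pointers using the surrogate scores, but it does not affect the surrogate states.

Given a probe, define *labels* recursively. Let $w_j^0=(j,\mathbf 1[j\in S])$. Let $w_j^\ell$ list $w_j^{\ell-1}$, followed by the label $w_{j'}^{\ell-1}$ for each pointer $j'$ of $j$ in layer $\ell$. The list includes the surrogate's pointers and the probe's, in a fixed order.

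A label begins with its own position and determines the surrogate state there. With $B=(K(M+1)+1)^D=K^{O(1)}$, there are at most $(2L)^B$ possible label strings in each layer.

**Labels have small circuits.** Fix all the noise. For each possible string $w$, create a gate $[w]$ stating that $w$ is the label of its position. In layer $0$ these gates are input literals.

For a string $(w,w_1,w_2,\dots)$ in layer $\ell$, the gate is the AND of:

- $[w]$ and every $[w_r]$;
- $\neg[w']$, for every string $w'$ of layer $\ell-1$ that would beat some $w_r$ in the corresponding argmax.

Whether $w'$ beats $w_r$ depends only on $w$, $w_r$, $w'$ and the fixed noise. We thus obtain a circuit with at most $D$ levels of AND gates and size $O(D(2L)^B)$.

Now take $m$ independent probes with the same surrogate noise, and let $f(S)$ be the tuple of the $m$ resulting labels $w_i^\ell$. Each level set of $f$ is an AND of $m$ such circuits. Since $m\le L$ and $\log L\le K$, we have $\lambda=K^{O(1)}$ and $\log|\mathcal Y|\le mB\log(2L)$.

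Given $x$ and the noise, $\sigma$ has law $\mathrm{law}(\sigma\mid x)$. Applying Lemma A.2 and averaging gives

$$\mathbb E\,\#\{n:f(S_n)\ne f(S_{n+1})\}\le K^{O(1)}(m+I).\tag{8}$$

**Labels detect movement.** Fix $\sigma$, good surrogate noise and $n$. Let $c_j^\ell$ be the probability, over one probe, that $w_j^\ell$ differs between $S_n$ and $S_{n+1}$. For every head of layer $\ell$, and for $\hat A$ computed at either of the two sets,

$$c_j^\ell\ge c_j^{\ell-1},\qquad c_j^\ell\ge\sum_{j'}\hat A_{jj'}\,c_{j'}^{\ell-1}.\tag{9}$$

The first inequality holds because a label contains its predecessor. For the second, the probe points to $j'$ with probability $\hat A_{jj'}$, independently of its noise in earlier layers. Suppose it does, and that $w_{j'}^{\ell-1}$ changes. If the pointer at the other set is also $j'$, the corresponding entry of $w_j^\ell$ changes. If the pointer is different, that entry begins with a different position, so it again changes.

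In layer $0$ we have $\|h_j^0(S_{n+1})-h_j^0(S_n)\|\le2Kc_j^0$. Induction using (3), (7), (9) and the Lipschitz bound on the blocks gives

$$\|u_i^\ell(S_{n+1})-u_i^\ell(S_n)\|\le K^{O(1)}c_i^\ell.$$

The tuple $f$ changes with probability

$$1-(1-c_i^\ell)^m\ge\tfrac12\min\{1,mc_i^\ell\}.$$

Summing over $n$ and using (8) proves the first claim of Lemma 3.2.

**The first layer.** Remove the transition that unmasks $i$ itself, which contributes at most $1$. This leaves at most two stretches, on each of which the queries of $i$ are constant. By (3), the movement of $u_i^1$ in a transition is at most $8K^4$ times the attention paid to the newly unmasked position, summed over heads and over the states before and after the transition.

Fix a head and a stretch. Let $a_1,a_2,\dots\in[e^{-K^3},e^{K^3}]$ be the unnormalized weights of the successive newly clean tokens. The attention paid to them just after unmasking totals at most

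$$\sum_r\frac{a_r}{a_1+\dots+a_r}\le1+\log L+2K^3.$$

Reversing time gives the same bound for the attention paid just before unmasking. So the total movement over both stretches is $K^{O(1)}$ on every trajectory, which proves the second claim. ∎

### A.3 Proof of Theorem 4.1

#### A.3.1 Accuracy and Cost of the Cache

We claim that after each update,

$$\|\tilde h_i^\ell-h_i^\ell\|\le2K\delta_\ell\qquad(0\le\ell<D).\tag{10}$$

This is clear for $\ell=0$. If it holds in layer $\ell-1$, Lemma A.1 gives

$$\|\bar u_i^\ell-u_i^\ell\|\le2\Lambda\delta_{\ell-1}=\delta_\ell/4.$$

After the drift test, $\|\tilde u_i^\ell-u_i^\ell\|\le5\delta_\ell/4$, which implies (10) in layer $\ell$. By (4) and the lower bound on $m$, all cached scores $\tilde s_{ij}$ are then within $1$ of the true scores.

At two consecutive refreshes of the same block, the proposed inputs differ by more than $\delta_\ell$. The true inputs therefore differ by more than $\delta_\ell/2\ge1/m$. The transitions between these refreshes contribute at least $1$ to the sum in Lemma 3.2.

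So the cache uses $K^{O(1)}L(m+I)$ evaluations in expectation, including the $2L$ embeddings. For $D=2$ only layer $1$ is cached, and the bound is $K^{O(1)}Lm$.

#### A.3.2 The Procedure Draw

Fix the trajectory and a step, which determines the cache. All vectors below have dimension $K^{O(1)}$, so we may use the Euclidean norm $|\cdot|$ at the cost of a factor $K^{O(1)}$.

A *sampler* for a vector $z$ is a procedure whose calls return independent copies of a vector $Y$ with

$$|\mathbb EY-z|\le K^{O(1)}L^{-3},\qquad\mathbb E|Y-\mathbb EY|^2\le K^{O(1)}m^{-2},$$

using $K^{O(1)}$ evaluations per call in expectation. The bounds below are uniform over positions and steps. Embeddings have exact samplers, and $K^{O(1)}$ samplers can be concatenated.

**Lipschitz maps.** Suppose that $z$ has a sampler $Y$ with variance $v$. Let $\phi$ be a block or a known map, with Euclidean Lipschitz constant $\Gamma\le K^{O(1)}$. We show that (1) is a sampler for $\phi(z)$.

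The expectation of (1) telescopes to $\mathbb E\phi(\bar Y_R)$. Its bias is therefore at most

$$\Gamma\big(|\mathbb EY-z|+\sqrt v\,2^{-R/2}\big)\le K^{O(1)}L^{-3}.$$

The terms of (1) are independent. The first has variance at most $\Gamma^2v$, and the $r$-th has second moment at most

$$2^r\Gamma^2v\,(2^{-r}+2^{1-r})=3\Gamma^2v.$$

The total variance is at most $(1+3R)\Gamma^2v$. In expectation, (1) calls $Y$ at most $1+3R/2$ times and evaluates $\phi$ at most three times. Since $R=O(K)$, it is a sampler.

**Attention.** Suppose that all states in layer $\ell-1$ have samplers. Fix a position $i$ and a head, and let $P$ be the attention row computed from the cached states. Put

$$\rho_j=e^{s_{ij}-\tilde s_{ij}},\qquad z_j=(\rho_j,\ \rho_jv_j),\qquad\tilde z_j=(1,\ \tilde v_j).$$

By (4) and (10), $|z_j-\tilde z_j|\le K^{O(1)}/m$.

Clip the states to $[-K,K]$ and the exponent to $[-1,1]$. This leaves the true $z_j$ unchanged and makes it a $K^{O(1)}$-Lipschitz function of $(h_i^{\ell-1},h_j^{\ell-1})$. Hence $z_j$ has a sampler $Y_j$.

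Draw $j\sim P$ and return

$$Y_j-\tilde z_j+\sum_{j'}P_{j'}\tilde z_{j'}.$$

The last sum is known from the cache. The mean of this vector is within $K^{O(1)}L^{-3}$ of $\sum_jP_jz_j$, and its variance is at most $\mathbb E|Y_j-\tilde z_j|^2\le K^{O(1)}m^{-2}$. It is therefore a sampler for $\sum_jP_jz_j$.

The true output of the head is

$$o_i=\frac{\sum_jP_j\rho_jv_j}{\sum_jP_j\rho_j}.$$

Clipping the denominator to $[1/e,e]$ and the numerator to $[-eK,eK]$ leaves this value unchanged and makes the ratio $O(K)$-Lipschitz. So $o_i$ has a sampler.

Concatenate the samplers for $h_i^{\ell-1}$ and for all heads, and apply (1) with $\phi=F_i^\ell$. This defines $\mathrm{Draw}(\ell,i)$. Each layer uses a constant number of nested constructions, so all bounds remain $K^{O(1)}$ through depth $D$.

#### A.3.3 The Final Estimate

Given the trajectory, the estimates $\hat y_i$ are independent. Each has bias at most $K^{O(1)}L^{-3}$ and variance at most $K^{O(1)}m^{-3}$. Since $m\le L$, each has RMS error $K^{O(1)}m^{-3/2}$, and

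$$\mathbb E\Big(\sum_i\hat y_i-\mathcal L\Big)^2\le K^{O(1)}\big(Lm^{-3}+L^{-4}\big)\le K^{O(1)}Lm^{-3}.$$

The $Lm$ calls to Draw use $K^{O(1)}Lm$ evaluations in expectation. Adding the cost of the cache completes the proof. ∎

**Remark A.3 (Attention arithmetic).** The algorithm does not hide a large cost in attention. Store each cached attention row in a binary tree of partial sums. A changed state alters one row and one column per head, and a key position can be sampled in $O(\log L)$ operations. The expected arithmetic outside the blocks is therefore $K^{O(1)}L^2(m+I)$. This is within a factor $K^{O(1)}$ of the attention cost of $m+I$ ordinary passes.
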